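\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\oH}{\overline{H}}
\newcommand{\oPhi}{\overline{\Phi}}

\title{Extremal characteristics of conditional models by elementary bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tail probabilities of a conditionally specified model are integrals that can rarely be evaluated. The main result of Tendijck, Tawn and Jonathan is a lower bound for such integrals that extends the Laplace approximation. We prove it by a short induction that uses only the mean value theorem, and obtain an explicit constant that does not depend on the order of the maximum. We spell out the uniformity and endpoint conventions that the result needs, and show that it fails without them. We also give short proofs of their results on the Haver-Winterstein and Heffernan-Tawn models, using monotonicity in place of any Laplace approximation.
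\end{abstract}

\section{Introduction}

Many models in ocean engineering and finance are built in two stages, with one distribution for a variable $X$ and another for $Y$ given $X$. Examples are the model of \citet{HW} for wave height and period, and the conditional extremes model of \citet{HT}. Before extrapolating from such a model, one would like to know what it implies about large values of $Y$, alone and together with large values of $X$.

Two coefficients summarise the joint behaviour \citep{LT,CHT}. With $F_X$ and $F_Y$ the marginal distribution functions, put
\[
P_u:=\P\{X>F_X^{-1}(1-e^{-u}),\ Y>F_Y^{-1}(1-e^{-u})\}.
\]
The coefficients $\chi$ of asymptotic dependence and $\eta$ of asymptotic independence are given by
\[
\chi:=\lim_{u\to\infty}e^uP_u,\qquad \frac1\eta:=\lim_{u\to\infty}\frac{-\log P_u}{u}.
\]
In particular, $\chi=0$ whenever the second limit exceeds $1$.

\citet{TTJ}, henceforth TTJ, calculated these coefficients for the two models above. Their main result, Proposition~2 of that paper, bounds $\int e^{g_n}$ from below for a general sequence of exponents $g_n$. Their proof is the only one we know. It changes variables, expands the exponent by Taylor's theorem, controls the lower-order terms by an exponential series and integrates the remainder. Related work of \citet{KL} gives two-sided approximations with error bounds, under stronger regularity assumptions.

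The proof given here needs no expansion. On an interval of suitable length, a single inequality passes unchanged from each derivative of $g_n$ to the one below. Integrating derivative bounds repeatedly is of course classical, and underlies Taylor's theorem itself. The simplification lies in choosing a bound that reproduces itself, so that no terms accumulate. The scale of the interval is taken from TTJ. Our last step, which bounds an integral by a height times a length, is standard; see for instance Theorem~3.1 of \citet{FOS}.

The original proof of the bound is not long, and the larger saving comes in the case studies. There TTJ locate the modes of each integrand and estimate derivatives near them, which occupies their Supplementary Material. We compare the events with rectangles instead. This device is familiar for products of Weibull-type variables \citep{HaW}. The formulas that we obtain for the two models are those of TTJ.

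Section~\ref{method} presents the main result, with examples. Sections~\ref{secHW} and~\ref{secHT} treat the Haver-Winterstein and Heffernan-Tawn models. All proofs are in the Appendix, and none relies on a result of TTJ. Parameter names follow TTJ and are local to each section.

\section{Methodology}\label{method}

\subsection{Motivation}

If $X$ has density $f_X$, then both marginal and joint tail probabilities have the form
\[
\P(X>a,\ Y>y)=\int_a^\infty \P(Y>y\mid X=x)f_X(x)\,dx .
\]
To bound such an integral from below, we need not know the shape of the integrand near its peak. It is enough to find an interval on which the logarithm of the integrand stays within $1$ of its peak value.

\subsection{Extension to the Laplace approximation}

Let $I$ be an interval of length $|I|\in(0,\infty]$, let $k_0\ge1$ be an integer, and let $g_n\in C^{k_0}(I)$. Given points $x_n^*\in I$ with $g_n^{(k_0)}(x_n^*)<0$, define
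\[
s_n:=\bigl[-g_n^{(k_0)}(x_n^*)\bigr]^{-1/k_0},\qquad
r_n(t):=\frac{g_n^{(k_0)}(x_n^*+ts_n)}{g_n^{(k_0)}(x_n^*)},\qquad
\cI_n:=\frac1{s_n}\int_I e^{g_n(x)-g_n(x_n^*)}\,dx .
\]
TTJ take $x_n^*$ to be the unique maximiser of $g_n$, and $k_0$ to be the least order for which $g_n^{(k_0)}(x_n^*)<0$ and
\begin{equation}\label{H1}
s_n^i\,g_n^{(i)}(x_n^*)\to0\qquad(1\le i<k_0).
\end{equation}
They assume further that, for some $\delta>0$,
\begin{equation}\label{H2}
\lim_{n\to\infty}r_n(t)<3/2\qquad(|t|<\delta),
\end{equation}
and conclude that $\cI_n\ge C_1>0$ for large $n$.

If $C_1$ may depend on $n$, this says only that a positive function has a positive integral. The content of the result is that $C_1$ can be chosen independently of $n$. For that, \eqref{H2} must be read uniformly in $t$: there is one $N$ such that $r_n(t)<3/2$ for all $n>N$ and $|t|<\delta$. This is how the proof in TTJ uses the hypothesis, and we read it in the same way. Under the pointwise reading the result is false, as Section~\ref{examples} shows.

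We prove the following statement, which concerns one value of $n$ at a time.

\begin{proposition}\label{main}
Let $\delta>0$, and let $\ell_n$ be the length of the part of $I$ to the right of $x_n^*$. Suppose that
\begin{enumerate}
\item[(A)] $|s_n^i\,g_n^{(i)}(x_n^*)|\le1$ for $1\le i<k_0$;
\item[(B)] $r_n(t)\le2$ for all $t\in[0,\delta)$ with $x_n^*+ts_n\in I$.
\end{enumerate}
Then
\[
\cI_n\ \ge\ e^{-1}\min\{1/2,\ \delta,\ \ell_n/s_n\}.
\]
For even $k_0$, the same holds with left and right interchanged.
\end{proposition}

\noindent The proof is in Appendix~\ref{proofs}. Conditions \eqref{H1} and \eqref{H2} give (A) and (B) for all large $n$. For $r_n$ to be defined on $[0,\delta)$, as it is in \eqref{H2}, we must have $\ell_n\ge\delta s_n$. Hence the result of TTJ holds with
\[
C_1=e^{-1}\min\{1/2,\delta\}.
\]
Neither the maximality of $g_n(x_n^*)$ nor the minimality of $k_0$ is needed.

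One may prefer to impose \eqref{H2} only at those $t$ for which $r_n(t)$ is defined. The term $\ell_n/s_n$ covers this reading too. Let $x_n^*$ be the maximiser. If $k_0=1$, it is the left endpoint of $I$, and if $k_0$ is even we can use the longer side. In both cases,
\[
e^{-1}\min\{1/2,\ \delta,\ |I|/(2s_n)\}\ \le\ \cI_n\ \le\ |I|/s_n
\]
for large $n$, so Proposition~\ref{main} supplies a constant $C_1$ whenever one exists. For odd $k_0\ge3$, the last example below shows that room on the left cannot replace room on the right.

\subsection{Examples}\label{examples}

TTJ illustrate their result on the positive half-line with the exponents $-nx^p$, $-x-nx^2$ and $\alpha_n\log x-\beta_nx$, where $\alpha_n,\beta_n>0$. The orders are $k_0=p$, $2$ and $2$, and the maximisers are $0$, $0$ and $\alpha_n/\beta_n$. In each case (A) holds, $\ell_n=\infty$, and $r_n(t)\le1$ for $t\ge0$. Thus $\cI_n\ge1/(2e)$ for every $n\ge1$.

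Three further examples justify the form of Proposition~\ref{main}. In each of them $x_n^*=0$ is the unique maximiser and $k_0$ is the least order satisfying \eqref{H1}.

First, a pointwise limit in \eqref{H2} is not enough. Take $I=\R$ and
\[
g_n(x)=-x^2/2-n\varphi(nx),\qquad \varphi(t)=1-e^{-t^4}.
\]
Here $k_0=2$, $s_n=1$, and $r_n(t)=1+n^3\varphi''(nt)\to1$ for every $t$. But $g_n(x)\to-\infty$ for $x\ne0$, so $\cI_n\to0$ by dominated convergence.

Secondly, the term $\ell_n/s_n$ cannot be dropped. For $I=[0,1]$ and $g_n(x)=-x/n$, we have $k_0=1$, $s_n=n$ and $r_n=1$ wherever it is defined. However, $\cI_n\le1/n$.

Thirdly, the side matters for odd orders. Take $I=(-\infty,0]$ and $g_n(x)=x/n-x^3/6-nx^4$. The maximiser is $0$ because $|x|^3\le|x|/n+nx^4$. We have $k_0=3$, $s_n=1$ and $r_n(t)=1+24nt\le1$ on $I$. Again $\cI_n\to0$ by dominated convergence.

\section{Haver-Winterstein model}\label{secHW}

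In the model of \citet{HW}, the wave height $X>0$ has a continuous distribution with a log-normal body and a Weibull tail:
\[
\P(X\le x)=\Phi\Bigl(\frac{\log x-\theta}{\alpha}\Bigr)\quad(x\le u_0),\qquad
\P(X>x)=e^{-(x/\lambda)^k}\quad(x\ge u_0).
\]
Here $\Phi$ is the standard normal distribution function. Given $X=x$, the logarithm of the wave period $Y$ is normal, with mean $\mu_0+\mu_1x^{\mu_2}$ and variance $\sigma(x)^2=\sigma_0+\sigma_1e^{-\sigma_2x}$. The parameters $\theta$ and $\mu_0$ are real, and the others are positive. The next result has the parameter range of TTJ and the error terms of their Supplementary Material.

\begin{proposition}\label{propHW}
Let $\mu_2<1/2$ and $2\mu_2<k$, and put $\rho:=(1-2\mu_2)/(1-\mu_2)$. Then, as $y\to\infty$ and $u\to\infty$,
\begin{align}
\log\P(Y>y)&=-\frac{(\log y-\mu_0)^2}{2(\sigma_0+\sigma_1)}+O\bigl((\log y)^\rho\bigr),\label{HWmarg}\\
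\log P_u&=-\Bigl(2+\frac{\sigma_1}{\sigma_0}\Bigr)u+O\bigl(u^{1/2+\mu_2/k}\bigr).\label{HWjoint}
\end{align}
Consequently $\chi=0$ and $\eta=(2+\sigma_1/\sigma_0)^{-1}$.
\end{proposition}

\noindent The proof, in Appendix~\ref{proofs}, explains the value of $\eta$. The tail of $Y$ comes from small $X$, where the conditional variance is close to $\sigma_0+\sigma_1$. When $X$ is large, that variance is close to $\sigma_0$. So $X$ contributes $u$ to $-\log P_u$, and $Y$ contributes about $u(\sigma_0+\sigma_1)/\sigma_0$.

The proof also repairs a step in TTJ. Their inequality~(8) leaves a term $\P(X>x_y^{**})$, where $x_y^{**}$ is a mode of order $(\log y)^{1/(k-\mu_2)}$. Since $k/(k-\mu_2)<2$, this term is too large to give the upper bound in \eqref{HWmarg}. We truncate at order $(\log y)^{2/k}$ instead.

\section{Heffernan-Tawn model}\label{secHT}

Let $X$ be standard Laplace, so that $\P(X>x)=e^{-x}/2$ for $x>0$. The exact version of the model of \citet{HT} studied by TTJ assumes that, for $x>u_0>0$,
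\begin{equation}\label{HTmodel}
\P(Y>y\mid X=x)=\oH\Bigl(\frac{y-\alpha x}{x^\beta}\Bigr),\qquad \alpha,\beta\in[0,1).
\end{equation}
The survival function $\oH$ equals $1$ on $(-\infty,0]$ and satisfies $-\log\oH(z)\sim\gamma z^\delta$ as $z\to\infty$, with $\gamma,\delta>0$. Our proofs use the fact that, for $y>0$, the probability \eqref{HTmodel} is non-decreasing in $x$.

\begin{proposition}\label{propdelta}
If \eqref{HTmodel} holds and $Y$ is standard Laplace, then $\delta\ge(1-\beta)^{-1}$.
\end{proposition}

\noindent Proposition~3 of TTJ is the case $\oH(z)=\exp(-\gamma z^\delta)$. For the joint tail, write $a_+=\max\{a,0\}$ and $1/0=\infty$, and put
\[
\psi(c):=c+\gamma(1-\alpha c)_+^{\delta}\,c^{1-\delta}.
\]

\begin{proposition}\label{propHT}
Suppose that \eqref{HTmodel} holds and that $y_u\sim u$. Then
\[
\lim_{u\to\infty}\frac{-\log\P(X>u,\ Y>y_u)}{u}=
\begin{cases}
\min_{c\ge1}\psi(c)&\text{if }\delta=(1-\beta)^{-1},\\
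1/\alpha&\text{if }\delta>(1-\beta)^{-1}.
\end{cases}
\]
The values of this limit are those in Table~\ref{tab}. If $Y$ is standard Laplace, the limit is $1/\eta$, and $\chi=0$.
\end{proposition}

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
$\delta$ & Other parameters & Limit\\\hline
$>(1-\beta)^{-1}$ & $\alpha>0$ & $1/\alpha$\\
$>(1-\beta)^{-1}$ & $\alpha=0$ & $\infty$ ($\eta$ not defined)\\
$1$ & $\beta=0$ & $\min\{1+\gamma(1-\alpha),\,1/\alpha\}$\\
$(1-\beta)^{-1}$ & $\beta>0$, $\alpha>0$ & $\psi(\max\{1,c_0\})$\\
$(1-\beta)^{-1}$ & $\beta>0$, $\alpha=0$, $\gamma\le(1-\beta)/\beta$ & $1+\gamma$\\
$(1-\beta)^{-1}$ & $\beta>0$, $\alpha=0$, $\gamma\ge(1-\beta)/\beta$ & $\delta\gamma^{1/\delta}(\delta-1)^{1/\delta-1}$
\end{tabular}
\caption{The limit in Proposition~\ref{propHT}. Here $c_0$ is the unique root in $(0,1/\alpha)$ of $\gamma(1-\alpha c)^{\delta-1}(\delta-1+\alpha c)=c^\delta$.}
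\label{tab}
\end{table}

\noindent This covers all seven rows of Table~1 in TTJ, who give the details for one of them. That $1/\eta$ is the value of a minimisation problem is to be expected from the limit-set approach of \citet{NW}.

Finally, we recover the example by which TTJ show that passing to the exact model can change $\eta$. For $\xi\in(0,1)$, let $(X,Y)$ have Laplace margins and the inverted logistic distribution
\begin{equation}\label{invlog}
\P(X>x,\ Y>y)=\exp\bigl\{-(t_x^{1/\xi}+t_y^{1/\xi})^\xi\bigr\},\qquad t_x:=-\log\P(X>x).
\end{equation}
Taking $x=y$ gives $\eta=2^{-\xi}$.

\begin{proposition}\label{propinv}
Under \eqref{invlog}, $\P(Y>zx^{1-\xi}\mid X=x)\to\oH(z):=\exp(-\xi z^{1/\xi})$ as $x\to\infty$, for each $z>0$. Given $X=x$, let $Y_{HT}$ have the conditional law of $Y$ if $x\le u_0$, and the law \eqref{HTmodel} with this $\oH$ and $(\alpha,\beta)=(0,1-\xi)$ if $x>u_0$. Then $(X,Y_{HT})$ has coefficient $\eta_{HT}=1/(1+\xi)<2^{-\xi}$.
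\end{proposition}

\appendix
\section{Proofs}\label{proofs}

\begin{proof}[Proof of Proposition~\ref{main}]
Drop the index $n$. Let $d:=\min\{1/2,\delta,\ell/s\}$, $J:=[x^*,x^*+ds)\subseteq I$ and $D_i:=s^ig^{(i)}$. Since $D_i'=D_{i+1}/s$ and $J$ has length at most $s/2$, the mean value theorem gives
\[
D_{i+1}\ge-2\ \text{ on }J\quad\Longrightarrow\quad D_i\ge D_i(x^*)-1\ \text{ on }J.
\]
By (B), $D_{k_0}\ge-2$ on $J$. By (A), $D_i(x^*)-1\ge-2$ for $1\le i<k_0$. So the implication applies for $i=k_0-1,\dots,0$ in turn, and ends with $g\ge g(x^*)-1$ on $J$. Hence $\cI\ge d/e$. For even $k_0$, the left-hand version follows on replacing $g(x)$ by $g(-x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propHW}]
Write $W:=\log Y-\mu_0$, $m:=\mu_2$, $v:=\sigma_0+\sigma_1$ and $\oPhi:=1-\Phi$. We use the standard estimates $\oPhi(z)\le e^{-z^2/2}$ for $z\ge0$, and $\log\oPhi(z)=-z^2/2+O(\log z)$ as $z\to\infty$. We have $\P(W>t\mid X=x)=\oPhi\{(t-\mu_1x^m)/\sigma(x)\}$, and $\sigma$ decreases from $\sqrt v$ to $\sigma(\infty)=\sqrt{\sigma_0}$. Therefore, for $t>0$ and $0\le a<b\le\infty$,
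\begin{equation}\label{rect}
\P(a<X\le b)\,\oPhi\Bigl(\frac{t}{\sigma(b)}\Bigr)\le\P(a<X\le b,\ W>t)\le\P(X>a)\,\oPhi\Bigl(\frac{t-\mu_1b^m}{\sigma(a)}\Bigr),
\end{equation}
where the upper bound requires $t\ge\mu_1b^m$.

\emph{The marginal tail.} Let $t\to\infty$, and take $(a,b)=(0,t^{-2})$ in \eqref{rect}. Since $\log\P(X\le t^{-2})=O(\log^2t)$ and $\sigma(t^{-2})^{-2}=1/v+O(t^{-2})$, we get
\[
\log\P(W>t)\ge-t^2/(2v)+O(\log^2t).
\]
For the upper bound, split the range of $X$ at $1$ and at $R:=\lambda(t^2/v)^{1/k}$. The range $X>R$ has probability $e^{-t^2/v}$. As $2m<k$, we have $R^m=o(t)$, so by \eqref{rect} the range $1<X\le R$ contributes at most $\exp\{-(1+o(1))t^2/(2\sigma(1)^2)\}$. Since $\sigma(1)^2<v$, both contributions are eventually below $e^{-t^2/(2v)}$.

On $[0,1]$ the derivative of $\sigma^{-2}$ is at least some $B>0$, so $\sigma(x)^{-2}\ge1/v+Bx$. For $x\le1$ and $t\ge2\mu_1$, it follows with $w:=xt^{1/(1-m)}$ that
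\[
\frac{(t-\mu_1x^m)^2}{\sigma(x)^2}\ \ge\ \frac{t^2}{v}-\frac{2\mu_1}{v}\,tx^m+\frac B4\,t^2x
\ =\ \frac{t^2}{v}-t^\rho\Bigl(\frac{2\mu_1}{v}\,w^m-\frac B4\,w\Bigr).
\]
The last bracket is bounded above on $w\ge0$, because $m<1$. So the range $X\le1$ contributes at most $\exp\{-t^2/(2v)+O(t^\rho)\}$. As $\rho>0$, this proves \eqref{HWmarg}.

\emph{The joint tail.} For large $u$, the variables $X$ and $W$ exceed $x_u:=\lambda u^{1/k}$ and $t_u$, respectively, with probability $e^{-u}$, where $t_u^2=2vu+O(\sqrt u)$ by \eqref{HWmarg} and $\rho<1$. Put $K:=1+v/\sigma_0=2+\sigma_1/\sigma_0$. Applying \eqref{rect} with $(a,b)=(x_u,\infty)$ and $(a,b)=(x_u,x_{Ku})$ gives
\[
e^{-u}\,\oPhi\Bigl(\frac{t_u}{\sqrt{\sigma_0}}\Bigr)\ \le\ P_u\ \le\ e^{-u}\,\oPhi\Bigl(\frac{t_u-\mu_1x_{Ku}^m}{\sigma(x_u)}\Bigr)+e^{-Ku}.
\]
Here $x_{Ku}^m=O(u^{m/k})=o(t_u)$ and $\sigma(x_u)^2=\sigma_0+O(1/u)$. So both arguments of $\oPhi$ are positive, with square $2(K-1)u+O(u^{1/2+m/k})$. This proves \eqref{HWjoint}.
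\end{proof}

\begin{proof}[Proof of Proposition~\ref{propdelta}]
For $y>2u_0$ and $x>y/2$, the probability \eqref{HTmodel} is at least $\oH(2^\beta y^{1-\beta})$. Hence
\[
\tfrac12e^{-y}\ \ge\ \P(X>y/2,\ Y>y)\ \ge\ \tfrac12e^{-y/2}\,\oH(2^\beta y^{1-\beta}).
\]
Thus $y/2\le-\log\oH(2^\beta y^{1-\beta})=O(y^{\delta(1-\beta)})$ as $y\to\infty$, which forces $\delta(1-\beta)\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propHT}]
For large $u$, let $q(x):=\P(Y>y_u\mid X=x)$ and $M:=\sup_{x\ge u}e^{-x}q(x)\in(0,e^{-u}]$. As $q$ is non-decreasing, $\int_a^\infty e^{-x}q(x)\,dx\ge e^{-a}q(a)$ for each $a\ge u$. Together with the usual truncation for a weak-$L^1$ bound, this gives
\[
M\ \le\ \int_u^\infty e^{-x}q(x)\,dx\ \le\ \int_0^\infty\min\{M,e^{-x}\}\,dx=M(1-\log M).
\]
So $\log\P(X>u,Y>y_u)\sim\log M$. Substituting $x=cu$, we have
\[
\frac{-\log M}{u}=\inf_{c\ge1}\{c+L_u(c)\},\qquad L_u(c):=-\frac1u\log\oH\bigl(u^{1-\beta}z_u(c)\bigr),
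\]
where $z_u(c):=(y_u/u-\alpha c)_+c^{-\beta}$. Uniformly on $c\ge1$, $z_u(c)$ tends to $z(c):=(1-\alpha c)_+c^{-\beta}\in[0,1]$.

Suppose that $\delta(1-\beta)=1$. For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that $|\log\oH(w)+\gamma w^\delta|\le\varepsilon w^\delta+C_\varepsilon$ for all $w\ge0$. Hence $L_u\to\gamma z^\delta$ uniformly. Since $\beta\delta=\delta-1$, the infimum tends to $\min_{c\ge1}\psi(c)$.

Suppose that $\delta(1-\beta)>1$. For fixed $c'\in[1,1/\alpha)$ we have $L_u(c')\to\infty$. As $L_u$ is non-negative and non-increasing, the infimum is eventually at least $c'$. If $\alpha>0$, it is also at most $y_u/(\alpha u)$, where $L_u$ vanishes. So it tends to $1/\alpha$.

It remains to minimise $\psi$. If $\delta=1$, then $\psi$ is linear on $[1,1/\alpha)$ and equals $c$ beyond, which gives the third row of Table~\ref{tab}. If $\delta>1$, then on $(0,1/\alpha)$
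\[
\psi'(c)=1-\gamma\Bigl(\frac1c-\alpha\Bigr)^{\delta-1}\Bigl(\frac{\delta-1}{c}+\alpha\Bigr)
\]
increases strictly from $-\infty$ to $1$. Its zero is $c_0$, so the minimum over $c\ge1$ is at $\max\{1,c_0\}$. For $\alpha=0$ we have $c_0^\delta=\gamma(\delta-1)=\gamma\beta/(1-\beta)$ and $\psi(c_0)=c_0\delta/(\delta-1)$, which gives the last two rows. If $Y$ is standard Laplace, take $y_u=u$ and note that $\P(X>u,Y>u)=P_{u+\log2}$. The limit exceeds $1$ in every case, so $\chi=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propinv}]
For $x>0$ we have $t_x=x+\log2$. Differentiating \eqref{invlog} gives, with $w:=(t_y/t_x)^{1/\xi}$,
\[
\P(Y>y\mid X=x)=(1+w)^{\xi-1}\exp\bigl\{-t_x[(1+w)^\xi-1]\bigr\}.
\]
If $y=zx^{1-\xi}$, then $w\sim z^{1/\xi}/x$, and the first claim follows.

The variable $Y_{HT}$ need not be exactly Laplace, so we check its tail. By \eqref{invlog},
\[
\P(X\le u_0,\ Y_{HT}>y)=e^{-t_y}-\P(X>u_0,\ Y>y)\sim\xi\,t_{u_0}^{1/\xi}\,t_y^{1-1/\xi}e^{-t_y}=e^{-y+o(y)}.
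\]
The weighted inequality of arithmetic and geometric means gives $(1-\xi)x+\xi y^{1/\xi}x^{1-1/\xi}\ge y$, and so
\[
\P(X>u_0,\ Y_{HT}>y)=\frac12\int_{u_0}^\infty\exp\bigl(-x-\xi y^{1/\xi}x^{1-1/\xi}\bigr)\,dx\le\frac{e^{-y}}{2\xi}.
\]
Thus $-\log\P(Y_{HT}>y)\sim y$, and the level $y_u$ that $Y_{HT}$ exceeds with probability $e^{-u}/2$ satisfies $y_u\sim u$. Now apply Proposition~\ref{propHT} with $\gamma=\xi$ and $\delta=1/\xi$. Since $\gamma\le\xi/(1-\xi)=(1-\beta)/\beta$, it gives $1/\eta_{HT}=1+\xi$. This exceeds $2^\xi$ by strict convexity of $\xi\mapsto2^\xi$.
\end{proof}

\end{document}
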